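# Sufficientness for projections: a joint predictive characterization of the Dirichlet process and the conjugate Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson's sufficientness postulate says that the predictive probability of a set depends only on how many observations fell in it. It characterizes the Dirichlet process, but it ignores where the observations lie. For data in $\mathbb R^d$, $d\ge2$, we study a weaker postulate: every linear combination of the coordinates of the next observation is predicted from the past values of that same combination. We find all exchangeable predictive rules with this property, assuming only that the predictive distributions have eight moments and are not carried by algebraic hypersurfaces. Apart from i.i.d. sampling, they are the Pólya sequence, its centrally symmetric version, and the Gaussian model with its conjugate normal–inverse-Wishart prior, where the mean or the covariance may be known. No likelihood, density, continuity or linearity is assumed.

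## 1. Introduction

A sufficientness postulate states which part of a sample is relevant for which prediction. Together with exchangeability, such a qualitative judgment can determine the whole predictive rule. The prototype is due to Johnson [14] and Zabell [21]: the predictive probability of a category depends only on the sample size and on the count of that category. Fortini and Petrone [12, Proposition 3.7] impose this on all measurable sets and obtain the Dirichlet process. They point out that the judgment is a poor one for continuous data. They also contrast sufficientness, which typically produces nonparametric models, with predictive sufficient statistics, which produce parametric ones.

We ask what the postulate should be for vectors of measurements, and what it then characterizes. Johnson's postulate requires each indicator $\mathbf 1_A(X_{n+1})$ to be predicted from its own past values. We require this, instead, of each linear combination $u\cdot X_{n+1}$. If $X_n$ is a vector of asset returns, the forecast for a fixed portfolio should depend only on the track record of that portfolio. The form of the dependence is left free.

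It turns out that there are essentially two ways of learning under this constraint. One is to reinforce the observed points, as in a Pólya urn. The other is conjugate Bayesian inference in the Gaussian model. Thus the basic conjugate families of nonparametric and of multivariate statistics solve the same predictive problem. If the predictive distributions have no atoms, a sufficientness postulate yields both a *parametric* model and its prior.

### 1.1. Background and paper overview

*Sufficientness.* Related characterizations of the Dirichlet process are given by Doksum [11] and Lo [18], and extensions to other species sampling priors by Bacallado et al. [2]. For continuous data, Sariev and Savov [19] give sufficientness postulates for measure-valued Pólya urns; see also [4]. These results lead to urn-type rules.

*The Gaussian model.* Mixtures of Gaussian models are classically obtained by strengthening exchangeability to invariance under rotations of the sample [16, 8]. This leaves the prior arbitrary. A linearity condition on point predictions, in the spirit of Diaconis and Ylvisaker [10], is then added to identify it [1]. Recently, Zheng and Zhou [22] derived Gaussianity of an exchangeable sequence from that of its first two terms.

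The closest work is by Geiger and Heckerman [13]. They characterize the normal–Wishart prior by global parameter independence, a version of the strong hyper Markov property of [7], which implies that blocks of coordinates are predicted from their own past. Their characterization assumes a Gaussian likelihood, a prior density and $d\geq3$. They remark that they know of no families besides the multinomial and the Gaussian that meet their assumptions. We use all directions in place of blocks of coordinates. In return the likelihood is part of the conclusion, and undominated models are classified as well.

Section 2 gives the postulate and the main theorem. Section 3 explains how the two kinds of solution arise, and Section 4 lists what remains open. Proofs are in the Supplement that follows.

### 1.2. Preliminaries and notation

Throughout, $d\ge 2$. A *predictive rule* is a sequence of Borel probability kernels $P_n(\cdot\mid x_{1:n})$ on $\mathbb R^d$, $n\ge0$, defined for all $x_{1:n}=(x_1,\dots,x_n)$. It determines the law $\mathbb P$ of a sequence $(X_n)_{n\ge1}$, and we call the rule exchangeable if $\mathbb P$ is. In that case $\tilde F$ denotes the directing random measure.

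We write $P_n$ also for $P_n(\cdot\mid X_{1:n})$, and we set $E_n=E(\cdot\mid X_{1:n})$ and $Qg=\int g\,dQ$. If $P_0|g|<\infty$, then $P_ng=E_n(\tilde Fg)\to\tilde Fg$ a.s. The polynomials on $\mathbb R^d$ of degree at most $k$ form the space $\mathcal P_k$, which is spanned by the powers $(u\cdot x)^j$, $j\le k$.

A distribution is *regular* if it has a finite eighth moment and is not concentrated on the zero set of a non-zero polynomial. The second condition holds, for instance, if the support has an interior point or contains $\mathbb N^d$. A rule is regular if every $P_n(\cdot\mid x_{1:n})$ is.

## 2. Sufficientness for projections

**Definition 2.1.** A predictive rule is *projection sufficient* if, for every $n\ge1$ and $u\in\mathbb R^d$, the image of $P_n(\cdot\mid x_{1:n})$ under $x\mapsto u\cdot x$ depends on $x_{1:n}$ only through $(u\cdot x_1,\dots,u\cdot x_n)$.

As $u$ varies, the projected samples determine the sample. So no predictive sufficient statistic is being assumed.

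**Example 2.2** (*Pólya sequences*). For $\alpha>0$, the rule
$$P_n=\frac{\alpha P_0+\sum_{i=1}^n\delta_{x_i}}{\alpha+n}\tag{2.1}$$
is projection sufficient. It is exchangeable, with $\tilde F\sim\mathrm{DP}(\alpha,P_0)$ [5]. If $P_0$ is symmetric about a point $c$, the rule
$$P_n=\frac{\alpha P_0+\frac12\sum_{i=1}^n(\delta_{x_i}+\delta_{2c-x_i})}{\alpha+n}\tag{2.2}$$
is also projection sufficient and exchangeable. Its prior is the symmetrized Dirichlet process of Dalal [6]. $\square$

**Example 2.3** (*Conjugate Gaussian rules*). Let $\tilde F=\mathcal N_d(\mu,\Sigma)$, where $\Sigma$ is either a fixed positive definite matrix or inverse Wishart with parameters $(\nu,\Psi)$. Let $\mu\mid\Sigma\sim\mathcal N_d(m_0,\Sigma/\kappa)$ with $\kappa\in(0,\infty]$; the value $\kappa=\infty$ means that $\mu=m_0$ is known. Put
$$m_n=m_0+\frac{\sum_{i\le n}(x_i-m_0)}{\kappa+n},\quad \lambda_n=1+\frac1{\kappa+n},\quad \varepsilon_i=\frac{x_i-m_{i-1}}{\sqrt{\lambda_{i-1}}},\quad R_n=\sum_{i\le n}\varepsilon_i\varepsilon_i^T.\tag{2.3}$$
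If $\Sigma$ is fixed, $P_n=\mathcal N_d(m_n,\lambda_n\Sigma)$. Otherwise $P_n$ is a Student distribution with $\nu_n=\nu+n-d+1$ degrees of freedom, center $m_n$ and scale matrix $\lambda_n(\Psi+R_n)/\nu_n$; this rule is regular when $\nu>d+7$. Both $u\cdot m_n$ and $u^TR_nu$ are functions of the projected sample, so these rules are projection sufficient. $\square$

Our main result is that there are no other examples.

**Theorem 2.4.** *Let $d\ge2$ and let $(P_n)_{n\ge0}$ be a regular, exchangeable and projection sufficient predictive rule. Then one of the following holds:*

i) *the $X_n$ are i.i.d.;*

ii) *for some $\alpha>0$, (2.1) holds a.s. for all $n$;*

iii) *$P_0$ is symmetric about some $c$ and, for some $\alpha>0$, (2.2) holds a.s. for all $n$;*

iv) *$\tilde F$ is a.s. Gaussian, and its prior is one of those in Example 2.3.*

*Conversely, each of these laws has a projection sufficient rule, which is regular if $P_0$ is.*

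Each of the two main families can be singled out by one more qualitative judgment.

**Corollary 2.5.** *Consider a regular exchangeable rule under which the $X_n$ are not independent.*

i) *If the rule is projection sufficient and the distributions $P_1(\cdot\mid x)$ have no atoms, then $\mathbb P$ is one of the laws in Example 2.3.*

ii) *Suppose that, for every $n$ and every half-space $H$, $P_n(H\mid x_{1:n})$ depends on the data only through the number of observations in $H$. Then $\tilde F$ is a Dirichlet process.*

For regular rules on $\mathbb R^d$, part ii) shows that the postulate of [12, Proposition 3.7] is needed only on half-spaces.

*Remark.* For $d=1$ the postulate is empty. Imposing it only on coordinates is not enough, since any product of univariate exchangeable rules would qualify. Exchangeability cannot be weakened to the martingale property: the rule $P_n=(1-a_n)P_{n-1}+a_n\delta_{x_n}$ is a projection sufficient martingale for arbitrary constants $a_n\in(0,1)$.

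## 3. Learning rates and the form of the model

In this section, $(P_n)_{n\ge0}$ satisfies the assumptions of Theorem 2.4.

### 3.1. Predictive moments

Although the postulate prescribes no analytic form, it forces the predictive moments to be polynomials in the data.

**Proposition 3.1.** *For $n\ge1$, $k\le8$ and $u\ne0$,*
$$\int(u\cdot x)^kP_n(dx\mid x_{1:n})=\psi_{n,k,u}(u\cdot x_1,\dots,u\cdot x_n),$$
*where $\psi_{n,k,u}$ is a polynomial of degree at most $k$ whose homogeneous part of degree $k$ does not depend on $u$.*

For $n\geq0$, let $\rho_{n,k}$ be the coefficient of $s_{n+1}^k$ in $\psi_{n+1,k,u}(s_1,\dots,s_{n+1})$. This constant is the weight of a distant new observation in the $k$th predictive moment, and we call it the *learning rate of order $k$*. For a Pólya sequence it equals $(\alpha+n+1)^{-1}$ for every $k\ge1$. For the Gaussian model with known covariance it equals $(\kappa+n+1)^{-k}$. The theorem rests on whether rates of different orders agree.

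Fix $n$ and $x_{1:n}$, and write
$$P=P_n(\cdot\mid x_{1:n}),\qquad K(\cdot\mid x)=P_{n+1}(\cdot\mid x_{1:n},x),\qquad Kg(x)=\int g(x')K(dx'\mid x).$$
By exchangeability, for almost all $x_{1:n}$,
$$P(dx)K(dx'\mid x)\ \text{ is symmetric in }(x,x').\tag{3.1}$$
For $k\le4$, let $\mathcal H_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k\subset L^2(P)$, with $\mathcal H_0=\mathcal P_0$.

Given a distribution $Q$ and a direction $u$, put $y=u\cdot x$, $a_j=\int y^jdQ$ and
$$q_k(y)=\det\begin{pmatrix}a_0&\cdots&a_k\\ \vdots&&\vdots\\ a_{k-1}&\cdots&a_{2k-1}\\ 1&\cdots&y^k\end{pmatrix}.$$
If $y$ has at least $k$ support points, $q_k$ is a positive multiple of its $k$th monic orthogonal polynomial.

**Proposition 3.2.** *Assume (3.1) and let $1\le j,k\le4$. Then $Kg=\rho_{n,k}\,g$ for all $g\in\mathcal H_k$. If $\rho_{n,j}\ne\rho_{n,k}$, then for every $u\neq0$ the polynomial $q_k(u\cdot x)$, computed under $P$, is orthogonal to $\mathcal H_j$.*

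### 3.2. Equal rates and reinforcement

If even polynomials of degree four are updated as in an urn, then so is the entire predictive distribution. Let $\check P$ be the image of $P$ under $x\mapsto-x$.

**Proposition 3.3.** *Assume (3.1). Suppose that $\rho_{n,2}=0$, or that*
$$Kg=\rho_{n,2}\,g+(1-\rho_{n,2})Pg\quad\text{for all even }g\in\mathcal P_4.\tag{3.2}$$
*Then, with $p_\pm=(\rho_{n,2}\pm\rho_{n,1})/2$, for every $x$,*
$$K(\cdot\mid x)=P+p_+(\delta_x-P)+p_-(\delta_{-x}-\check P).$$

The idea is to send the new observation to infinity while keeping one projection fixed. The prediction of that projection does not change, and its form can be read off in the limit.

### 3.3. Different rates and the Gaussian model

When two rates differ, Proposition 3.2 makes a polynomial in one projection orthogonal to polynomials in all the coordinates. We use two forms of this property for a distribution $Q$:

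$(O_k)$ $\quad\int q_k(u\cdot x)h(x)\,Q(dx)=0$ for all $u$ and all $h\in\mathcal P_{k-1}$;

$(O^*)$ $\quad\mathrm{Cov}_Q(y^4,h)\,\mathrm{Var}_Q(y^2)=\mathrm{Cov}_Q(y^2,h)\,\mathrm{Cov}_Q(y^4,y^2)$ for all $y=u\cdot x$ and all quadratic forms $h$.

For $k\le4$, each property amounts to finitely many polynomial identities among the moments of order at most seven. It therefore passes from $P_n$ to $\tilde F$. The next result passes it on to the exponential tilts $\tilde F^\theta(dx)\propto e^{\theta\cdot g(x)}\tilde F(dx)$. We call these *linear* if $g(x)=x$, and *quadratic* if $g(x)=(x_ix_j)_{i\le j}$.

**Proposition 3.4.** *Let $g$ be one of these two maps, and suppose that for some $\alpha\in(0,\infty)$ and all $n$,*
$$P_ng=P_0g+\frac{\sum_{i\le n}(g(X_i)-P_0g)}{\alpha+n}\quad\text{a.s.}\tag{3.3}$$
*Suppose also that the moments of $\tilde F$ a.s. satisfy finitely many given polynomial identities. Then, a.s., $\tilde F^\theta$ exists and satisfies these identities for all $\theta$ in a neighborhood of $0$.*

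For a whole exponential family, the orthogonality properties are very restrictive.

**Proposition 3.5.** *Let $Q$ be a distribution on $\mathbb R^2$ that is not concentrated on the zero set of a non-zero polynomial of degree at most six.*

i) *Let $k\in\{2,3,4\}$. If the linear tilts $Q^\theta$ exist and satisfy $(O_k)$ for all small $\theta$, then every projection of $Q$ has third cumulant zero.*

ii) *If $Q$ is symmetric about $0$, and the quadratic tilts $Q^\theta$ exist and satisfy $(O^*)$ for all small $\theta$, then every projection of $Q$ has fourth cumulant zero.*

A second use of Proposition 3.4 turns these conclusions into Gaussianity of $\tilde F$. It remains to identify the prior.

**Proposition 3.6.** *If $\tilde F$ is a.s. Gaussian, possibly degenerate, then its prior is one of those in Example 2.3.*

## 4. Final remarks

Two questions remain open. First, the eight moments serve to place $\mathcal P_4$ in $L^2$. The rules of Examples 2.2 and 2.3 are projection sufficient whatever their tails, but we have not excluded further heavy-tailed solutions.

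Second, Definition 2.1 concerns the rule at all samples. Requiring it only almost surely, for each fixed $u$, is strictly weaker. A Pitman–Yor rule with positive discount and absolutely continuous base measure meets the weaker requirement, because a fixed projection a.s. reveals the ties. It fails Definition 2.1 at distinct observations with equal projections. We do not know the classification under the weaker requirement.

---

## Supplement

### A1. Preliminary results

We use two known theorems.

**Theorem A1.1** (Fréchet's equation; [17, Chapter 15]). *Let $\psi:\mathbb R^n\to\mathbb R$ be measurable, and put $\Delta_h\psi(s)=\psi(s+h)-\psi(s)$. If $\Delta_h^{k+1}\psi=0$ for all $h$, then $\psi$ is a polynomial of degree at most $k$.*

**Theorem A1.2** ([10, Theorem 3]). *Given $\theta$, let $T$ have density $e^{\theta\cdot t-M(\theta)}$ with respect to a measure on $\mathbb R^p$ whose support has an interior point, and let the natural parameter space be open. Suppose that the prior is not a point mass and that $E(\nabla M(\theta)\mid T)=aT+b$, with $a$ a scalar. Then $a\neq0$, and the prior has Lebesgue density proportional to $\exp\{a^{-1}b\cdot\theta-a^{-1}(1-a)M(\theta)\}$.*

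We also need three elementary facts.

**Lemma A1.3.** *In* a) *and* b), *the rule is regular and exchangeable.*

a) *A polynomial in $X_{1:n}$ that vanishes a.s. is the zero polynomial.*

b) *Let $g\in\mathcal P_2$ be non-constant. If $P_ng=\sum_{i\le n}c_{n,i}\,g(X_i)+b_n$ a.s. for all $n\geq1$, with constant coefficients, then (3.3) holds with $\alpha=1/c_{1,1}-1\in(0,\infty]$.*

c) *If a distribution on $\mathbb R^d$, $d\ge2$, has non-singular covariance and satisfies $(O_2)$, then its third central moments vanish.*

*Proof.* a) Regard the polynomial as a polynomial in $X_n$. By regularity of $P_{n-1}$, its coefficients vanish a.s. They are polynomials in $X_{1:n-1}$, so induction applies.

b) Since $P_ng$ is a.s. symmetric in the data, a) gives $c_{n,i}=c_n$. Center $g$, so that $b_n=0$. Then
$$c_1E\,g(X_1)^2=E\,g(X_1)g(X_2)=E(\tilde Fg)^2\ge0.$$
Moreover $c_1<1$, because $g(X_1)-g(X_2)$ is not a.s. zero. Computing $E\,g(X_1)g(X_{n+1})$ gives $c_1=c_n(1+(n-1)c_1)$, that is, $c_n=1/(\alpha+n)$.

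c) The statement is affine invariant, so assume mean zero and identity covariance. For $v\perp u$, property $(O_2)$ with $h=v\cdot x$ gives $\int(u\cdot x)^2(v\cdot x)\,dQ=0$. Hence $u\mapsto\int(u\cdot x)^3dQ$ has zero derivative along the unit sphere. The sphere is connected and the function is odd, so the function vanishes. $\square$

### A2. Proofs for Section 3

*Proof of Proposition 3.1.* We use the finite difference method familiar from the Darmois–Skitovich theorem [15]. Fix $n$ and $k$. By projection sufficiency, the integral equals $\psi_u(u\cdot x_1,\dots,u\cdot x_n)$ for a Borel function $\psi_u$ on $\mathbb R^n$.

Take $v$ linearly independent of $u$. The vectors $y=(u\cdot x_i)_{i\le n}$ and $z=(v\cdot x_i)_{i\le n}$ range independently over $\mathbb R^n$. The map $t\mapsto\psi_{u+tv}(y+tz)$ is a polynomial of degree at most $k$, so
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\psi_{u+jv}(y+jz)=0.$$
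For $j\ge1$, the shift $(y,z)\mapsto(y+h,z-h/j)$ leaves the $j$th term unchanged. Taking differences along these $k+1$ shifts gives $\Delta_h^{k+1}\psi_u=0$, and Theorem A1.1 applies.

Let $H_u$ be the homogeneous part of $\psi_u$ of degree $k$, and fix $s\in\mathbb R^n$. Take $x_i=ts_ie_l$, where $e_l$ is the $l$th coordinate vector, divide by $t^k$, and let $t\to\infty$. This shows that $A_l(u)=u_l^kH_u(s)$ is a pointwise limit of forms of degree $k$ in $u$, hence such a form. For $l\ne m$ we have $u_m^kA_l=u_l^kA_m$. Thus $A_l=cu_l^k$, with the same $c$ for all $l$, and $H_u(s)=c$ for all $u\ne0$. $\square$

*Proof of Proposition 3.2.* Polynomial eigenfunctions arise in the same way for conjugate exponential families; see [9]. By regularity, $\mathcal P_4$ embeds in $L^2(P)$. By Proposition 3.1,
$$K(u\cdot x)^k=\rho_{n,k}(u\cdot x)^k+\text{a polynomial in $u\cdot x$ of lower degree}.$$
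Hence $K$ preserves each $\mathcal P_k$, and $(K-\rho_{n,k})\mathcal P_k\subset\mathcal P_{k-1}$. By (3.1), $K$ is self-adjoint on $\mathcal P_4$. It therefore preserves $\mathcal H_k$, and equals $\rho_{n,k}$ there.

The same argument within the polynomials in $u\cdot x$ gives $Kq_k=\rho_{n,k}q_k$. Eigenvectors with different eigenvalues are orthogonal. $\square$

*Proof of Proposition 3.3.* Write $\rho_k=\rho_{n,k}$. Representing such eigenvalues as moments, by sending the conditioning value to infinity, is a device from the theory of Lancaster distributions [20].

Fix $u\ne0$, and let $K_u(\cdot\mid y)$ be the law of $u\cdot X'$ when $X'\sim K(\cdot\mid x)$ and $u\cdot x=y$. Choose $v,e,f\in\mathbb R^d$ with $u\cdot e=v\cdot f=1$ and $u\cdot f=v\cdot e=0$. Fix $y\in\mathbb R$. For $z>0$, let
$$X'\sim K(\cdot\mid ye+zf),\qquad Y_z=u\cdot X',\qquad W_z=v\cdot X'/z.$$
Then $Y_z\sim K_u(\cdot\mid y)$ for all $z$. By Proposition 3.1, $EW_z^k\to\rho_k$ for $k\le8$ as $z\to\infty$. Along a subsequence, $(Y_z,W_z)$ converges in law to a pair $(Y,W)$, with $Y\sim K_u(\cdot\mid y)$ and $EW^k=\rho_k$ for $k\le7$.

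The vector $u_z=u-(y/z)v$ is orthogonal to $ye+zf$. By projection sufficiency, $Y_z-yW_z=u_z\cdot X'$ has the law of $u_z\cdot X''$, where $X''\sim K(\cdot\mid0)$. Since $u_z\to u$,
$$Y-yW\sim K_u(\cdot\mid0).$$

We claim that $W(Y-yW)=0$ a.s. This is clear if $\rho_2=0$, since then $W=0$. Otherwise apply (3.2) to $g(x)=(v\cdot x)^2(u_z\cdot x)^2$, which vanishes at $ye+zf$. We obtain
$$z^2E\big[W_z^2(Y_z-yW_z)^2\big]=(1-\rho_2)Pg=O(1),$$
and the claim follows from Fatou's lemma. So at least one of $yW$ and $Y-yW$ is zero, which gives $\delta_Y+\delta_0=\delta_{yW}+\delta_{Y-yW}$. Taking expectations,
$$K_u(\cdot\mid y)+\delta_0=\mathcal L(yW)+K_u(\cdot\mid0).\tag{A1}$$

Next we show that $W\in\{0,1,-1\}$ a.s. Again this is clear if $\rho_2=0$. Otherwise (3.2) gives $\rho_4=\rho_2$. Since $y$ was arbitrary, (A1) gives $K(u\cdot x)^k=\rho_k(u\cdot x)^k+\text{const}$ for $1\le k\le7$. By (3.1),
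$$\rho_6\,\mathrm{Cov}_P\big((u\cdot x)^2,(u\cdot x)^6\big)=\rho_2\,\mathrm{Cov}_P\big((u\cdot x)^2,(u\cdot x)^6\big).$$
The covariance is positive, because $(u\cdot x)^6$ is a strictly increasing function of the non-degenerate variable $(u\cdot x)^2$. Thus $\rho_6=\rho_2$, and
$$E[W^2(W^2-1)^2]=\rho_6-2\rho_4+\rho_2=0.$$

Consequently $W$ equals $\pm1$ with probabilities $p_\pm$, whatever $u$ and $y$ are. By (A1) and the Cramér–Wold theorem,
$$K(\cdot\mid x)=p_+\delta_x+p_-\delta_{-x}+\beta,\qquad\beta=K(\cdot\mid0)-\rho_2\delta_0.$$
Integrating with respect to $P$, which is invariant by (3.1), gives $\beta=P-p_+P-p_-\check P$. $\square$

*Proof of Proposition 3.4.* As in [10], we read linear prediction as an integration by parts formula. Fix $\theta$, and put $\gamma=\theta\cdot g$ and $D=\alpha(\tilde F\gamma-P_0\gamma)$. Then $E|D|\le C|\theta|$ for a constant $C$, and (3.3) says that
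$$E_n\Big[\sum_{i\le n}\big(\gamma(X_i)-\tilde F\gamma\big)-D\Big]=0.$$
Multiply by $\prod_{i\le n}h_i(X_i)$, with $h_i$ bounded, and take expectations, conditioning on $\tilde F$. This gives
$$E\sum_{j=1}^r\partial_j\varphi(\tilde Fh_1,\dots,\tilde Fh_r)\,\mathrm{Cov}_{\tilde F}(\gamma,h_j)=E\big[D\,\varphi(\tilde Fh_1,\dots,\tilde Fh_r)\big]\tag{A2}$$
for monomials $\varphi$. By polynomial approximation on compact sets, (A2) holds for all $\varphi\in C^1$.

Let $L$ be a ball, and let $F_L^t$ be the normalized restriction of $e^{t\gamma}\tilde F$ to $L$, with $F_L^t=0$ if $\tilde F(L)=0$. Put $\Phi_t=\varphi(F_L^th_1,\dots,F_L^th_r)$. Apply (A2) to the functional obtained by evaluating $\varphi$ at the ratios
$$\frac{\tilde F(h_j\mathbf 1_Le^{t\gamma})}{\tilde F(\mathbf 1_Le^{t\gamma})+\eta},\qquad j=1,\dots,r,$$
and let $\eta\downarrow0$. Since $\gamma$ is bounded on $L$, the integrand on the left of (A2) is bounded by a constant times $1+\tilde F|\gamma|$, uniformly in $\eta$. It converges to $\sum_j\partial_j\varphi\;\mathrm{Cov}_{F_L^t}(\gamma,h_j)$, which is the bounded derivative $d\Phi_t/dt$. Hence
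$$\frac d{dt}E\Phi_t=E[D\Phi_t],\qquad|E\Phi_1-E\Phi_0|\le C|\theta|\sup|\varphi|.$$

It follows that the laws of $F_L^1$ and $F_L^0$ differ by at most $C|\theta|$ on every Borel set. Let $L_m$ be the centered ball of radius $m$. The normalized restriction to $L_m$ determines those to the smaller balls. By a monotone class argument, the same bound holds for the laws of the sequences $(F^1_{L_m})_{m\ge1}$ and $(F^0_{L_m})_{m\ge1}$.

Let $B$ be the Borel set of distributions that have the relevant moments and satisfy the given identities. The sequence $F^0_{L_m}$ a.s. converges weakly to an element of $B$. The sequence $F^1_{L_m}$ does so exactly when $\tilde F^\theta$ exists and belongs to $B$. Therefore
$$\mathbb P(\tilde F^\theta\text{ exists and belongs to }B)\ge1-C|\theta|.$$

Choose non-zero $\theta_j$ with $\sum_j|\theta_j|<\infty$, with infinitely many terms on each ray through a rational point. By the Borel–Cantelli lemma, a.s. $\tilde F^{\theta_j}$ exists and belongs to $B$ for all large $j$. By convexity, $\tilde F^\theta$ then exists on an open ball about $0$. On that ball all its moments are finite and analytic in $\theta$. On each rational line, each identity holds at points accumulating at $0$. It therefore holds on the intersection of that line with the ball, and by continuity on the whole ball. $\square$

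*Proof of Proposition 3.5.* i) Let $k\ge3$, fix $y=u\cdot x$ with $u\neq0$, and let $q_\theta$ be the monic orthogonal polynomial of degree $k$ of $y$ under $Q^\theta$. Since $y$ has at least seven support points, $q_\theta$ is well defined and smooth in $\theta$. For $h\in\mathcal P_{k-1}$, differentiate $\int q_\theta\,h\,e^{\theta\cdot x}dQ=0$ with respect to $\theta$ in the direction $u$:
$$\int\dot q_\theta\,h\,dQ^\theta=-\int q_\theta\,y\,h\,dQ^\theta .$$
The right side is zero for $h\in\mathcal P_{k-2}$. For $h=y^{k-1}$ it equals $-\int q_\theta^2\,dQ^\theta\ne0$. So $\dot q_\theta$ is a non-zero polynomial in $y$, of degree at most $k-1$, orthogonal to $\mathcal P_{k-2}$. It is thus a multiple of the orthogonal polynomial of degree $k-1$, and $(O_{k-1})$ holds for all small $\theta$. We descend to $(O_2)$ and apply Lemma A1.3 c).

ii) The argument begins as for cuts in exponential families [3]. Fix $y=u\cdot x$ with $u\neq0$, and put $M_j(\theta)=\int y^{2j}dQ^\theta$. The derivative of $M_j$ in the direction of a quadratic form $h$ is $\mathrm{Cov}_{Q^\theta}(y^{2j},h)$. In particular $dM_1\ne0$, and $(O^*)$ says that $dM_2$ is proportional to $dM_1$.

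Near any given $\theta$, take $M_1$ as one coordinate. Then $M_2$ is a smooth function of $M_1$. If $M_j=f_j(M_1)$, differentiation in the direction $h=y^2$ gives
$$M_{j+1}=M_1M_j+f_j'(M_1)(M_2-M_1^2).$$
By induction, every $M_j$ is locally a smooth function of $M_1$. Hence a quadratic form that is uncorrelated with $y^2$ is uncorrelated with every $y^{2j}$.

Write $E$ for expectation under $Q^\theta$. Given a quadratic form $h$, choose $a,b$ so that $h-a-by^2$ is orthogonal to $1$ and $y^2$. It is then orthogonal to all even powers of $y$, and by symmetry to all odd powers. Since $y$ has exponential moments, polynomials are dense in its $L^2$ space, and $E(h\mid y)=a+by^2$.

Let $z=u^\perp\cdot x$, where $u^\perp=(-u_2,u_1)$. Write $E(yz\mid y)=a+by^2$ and $E(z^2\mid y)=a'+b'y^2$. By the conditional Cauchy–Schwarz inequality,
$$(a+by^2)^2\le y^2(a'+b'y^2)\quad\text{on the support of }y.$$
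So $a=0$ whenever the line $\{u\cdot x=0\}$ meets the support of $Q$. By assumption, at least seven lines through the origin do so. On the other hand,
$$a\,\mathrm{Var}(y^2)=E(yz)E(y^4)-E(y^3z)E(y^2)$$
is a form of degree six in $u$. It therefore vanishes identically. This says that $E(y^4)/(Ey^2)^2$ has zero derivative as $u$ moves along the unit circle. Thus $M_2=c(\theta)M_1^2$, with $c(\theta)$ independent of $u$.

It follows that $dc$ is proportional to $dM_1$ for every $u$. The differentials $dM_1$ for the two coordinate directions are linearly independent, since no non-trivial combination of $x_1^2$ and $x_2^2$ is a.s. constant. Hence $c$ is constant, and differentiating $M_2=cM_1^2$ gives
$$\mathrm{Cov}(y^4,h)=2c\,E(y^2)\,\mathrm{Cov}(y^2,h).\tag{A3}$$

Now take $\theta=0$, and linear coordinates in which the covariance is the identity. Then $E(u\cdot x)^4=c|u|^4$, and (A3) with $h=y^2$ gives $E(u\cdot x)^6=c(2c-1)|u|^6$. Comparing coefficients,
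$$E(x_1^2x_2^2)=\frac c3,\qquad E(x_1^4x_2^2)=\frac{c(2c-1)}5.$$
With $y=x_1$ and $h=x_2^2$, (A3) becomes $c(2c-6)/5=c(2c-6)/3$. Since $c\ge1$, we get $c=3$. $\square$

*Proof of Proposition 3.6.* Write $\tilde F=\mathcal N_d(\mu,\Sigma)$ and translate so that $EX_1=0$. By Proposition 3.1 with $k=1$ and Lemma A1.3 b), there is $\kappa\in(0,\infty]$ with $E_n\mu=n\bar X_n/(\kappa+n)$, where $\bar X_n$ is the sample mean. If $\kappa=\infty$, then $\mu=0$ a.s.

Let $\kappa<\infty$. Multiply $E_n[\kappa\mu-n(\bar X_n-\mu)]=0$ by $e^{it\cdot\bar X_n}\chi(\hat\Sigma_n)$, where $\hat\Sigma_n$ is the sample covariance and $\chi$ is bounded and continuous. Given $\tilde F$, the sample mean is $\mathcal N_d(\mu,\Sigma/n)$ and independent of $\hat\Sigma_n$. Therefore
$$E\big[(\kappa\mu-i\Sigma t)\,e^{it\cdot\mu-t^T\Sigma t/2n}\,\chi(\hat\Sigma_n)\big]=0 .$$
Let $n\to\infty$. The conditional characteristic function $\phi$ of $\mu$ given $\Sigma$ then satisfies $\kappa\nabla\phi(t)=-\Sigma t\,\phi(t)$. So $\mu\mid\Sigma\sim\mathcal N_d(0,\Sigma/\kappa)$.

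For either value of $\kappa$, the innovations $\varepsilon_i$ in (2.3) are now i.i.d. $\mathcal N_d(0,\Sigma)$ given $\Sigma$. By two applications of Proposition 3.1,
$$u^T(E_n\Sigma)u=\tfrac12E_n(u\cdot X_{n+1}-u\cdot X_{n+2})^2$$
is a polynomial of degree at most two in $(u\cdot\varepsilon_i)_{i\le n}$, whose quadratic part does not depend on $u$. The law of $(\Sigma,\varepsilon_{1:n})$ is invariant under $\varepsilon_i\mapsto\sum_jO_{ij}\varepsilon_j$ for every orthogonal $n\times n$ matrix $O$. By Lemma A1.3 a), the polynomial is invariant too. Taking $n=d$, we obtain
$$E_d\Sigma=aR_d+C,$$
with a constant scalar $a$ and a constant symmetric matrix $C$.

Almost surely, $R_d$ and $\Sigma$ have the same kernel. The event $A=\{\det R_d\ne0\}$ has positive probability, by Lemma A1.3 a). Conditionally on $A$ and $\Sigma$, the matrix $R_d$ is Wishart with $d$ degrees of freedom. This is a family as in Theorem A1.2, with $\theta=-\Sigma^{-1}/2$ and $M=\frac d2\log\det\Sigma$. So, conditionally on $A$, $\Sigma$ is either constant or inverse Wishart.

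In both cases, the posterior mean formula gives $a\ge0$ and $C$ positive definite. Hence $E_d\Sigma$ is a.s. positive definite. On $A^c$, however, a measurable unit vector $v\in\ker R_d$ satisfies $v^T(E_d\Sigma)v=E_d(v^T\Sigma v)=0$. Thus $\mathbb P(A)=1$. $\square$

### A3. Proofs for Section 2

*Proof of Theorem 2.4.* The converse is contained in Examples 2.2 and 2.3, the i.i.d. case being trivial.

For the direct part, translate so that $EX_1=0$. By Proposition 3.1 and Lemma A1.3 b), equation (3.3) holds for $g(x)=x$ with a parameter $\kappa\in(0,\infty]$. In particular, $\rho_{n,1}=1/(\kappa+n+1)$.

*Step 1: linear updating propagates backwards.* Let $g=(u\cdot x)^k$ with $u\neq0$ and $1\le k\le4$. Suppose that, for some $n\ge1$ and $\rho<1$,
$$P_{n+1}g=(1-\rho)P_ng+\rho\,g(X_{n+1})\quad\text{a.s.}$$
By Proposition 3.1 and Lemma A1.3 a), $P_{n+1}g-\rho\sum_{i\le n+1}g(x_i)$ is a symmetric polynomial that does not involve $x_{n+1}$. It is therefore constant. Hence $(1-\rho)P_ng=\rho\sum_{i\le n}g(x_i)+\text{const}$, and $\rho_{n-1,k}=\rho/(1-\rho)$.

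*Step 2: the case $\kappa<\infty$.* Suppose first that $\rho_{n,1}=\rho_{n,2}=\rho_{n,3}=\rho_{n,4}$ for all large $n$. Whenever these equalities hold, Proposition 3.2 gives $Kg=\rho_{n,1}g+(1-\rho_{n,1})Pg$ for all $g\in\mathcal P_4$. By Step 1 and backward induction, they hold for every $n\ge0$. Proposition 3.3 then applies with $p_-=0$ and $p_+=1/(\kappa+n+1)$. This gives (2.1) with $\alpha=\kappa$, which is case ii).

Otherwise, there is $k\in\{2,3,4\}$ such that $\rho_{n,1}=\dots=\rho_{n,k-1}\ne\rho_{n,k}$ for infinitely many $n$. By Proposition 3.2, $P_n$ a.s. satisfies $(O_k)$ for those $n$. Moments converge, so $\tilde F$ a.s. satisfies $(O_k)$. By Proposition 3.4,
$$\text{a.s., all small linear tilts of $\tilde F$ exist and satisfy }(O_k).\tag{A4}$$

*Step 3: the case $\kappa=\infty$.* Now $\rho_{n,1}=0$, and $P_n$ and $\tilde F$ a.s. have mean zero. We claim that, for every quadratic form $h$,
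$$P_{n+1}h=(1-\rho_{n,2})P_nh+\rho_{n,2}\,h(X_{n+1})\quad\text{a.s.}$$
If $\rho_{n,2}=0$, this holds because $K$ vanishes on $\mathcal H_1\oplus\mathcal H_2$. If $\rho_{n,2}\neq0$, then $P_n$ satisfies $(O_2)$ by Proposition 3.2. Its third moments vanish by Lemma A1.3 c), so $h-P_nh\in\mathcal H_2$, and the claim follows.

By iteration and Lemma A1.3 b), equation (3.3) holds for all quadratic forms with a common $\alpha\in(0,\infty]$, and $\rho_{n,2}=1/(\alpha+n+1)$. If $\alpha=\infty$, Proposition 3.3 gives $P_{n+1}=P_n$ a.s. for all $n$, which is case i).

Let $\alpha<\infty$. By Proposition 3.4, a.s. all small quadratic tilts of $\tilde F$ exist and have mean zero. Thus $\int y\,e^{ty^2}d\tilde F=0$ for every projection $y$ and all small $t$. All odd moments of $y$ vanish, and its law is determined by its moments. So $\tilde F$ is a.s. symmetric about $0$, and so is $P_n=E_n\tilde F$. The even polynomials in $\mathcal P_4$ then form the space $\mathcal H_0\oplus\mathcal H_2\oplus\mathcal H_4$.

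Suppose that $\rho_{n,4}=\rho_{n,2}$ for all large $n$. This equality implies (3.2), so by Step 1 it holds for all $n\ge0$. Proposition 3.3 applies with $p_+=p_-=1/(2(\alpha+n+1))$ and gives (2.2), which is case iii).

Otherwise $\rho_{n,4}\ne\rho_{n,2}$ for infinitely many $n$. For those $n$, the even polynomial $q_4$, a multiple of $y^4-Ay^2-B$ for some $A,B$, is orthogonal to $\mathcal H_0\oplus\mathcal H_2$. This gives $(O^*)$ for $P_n$, and in the limit for $\tilde F$. By Proposition 3.4,
$$\text{a.s., $\tilde F$ is symmetric and all its small quadratic tilts exist and satisfy }(O^*).\tag{A5}$$

*Step 4: each of (A4) and (A5) implies case* iv). Let $j=3$ under (A4), and $j=4$ under (A5). Fix $u\ne0$, and let $c_j(u)$ be the $j$th cumulant of $u\cdot x$ under $\tilde F$. Choose a linear surjection $T:\mathbb R^d\to\mathbb R^2$ whose first coordinate is $u\cdot x$. The image $Q$ of $\tilde F$ under $T$ inherits (A4) or (A5).

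There are $28$ monomials of degree at most six in two variables. Let $V(x_{1:28})$ be the determinant of their values at $Tx_1,\dots,Tx_{28}$; this is a non-zero polynomial. Almost surely every $TX_i$ lies in the support of $Q$. On the event $V(X_{1:28})\ne0$, therefore, $Q$ satisfies the non-degeneracy assumption of Proposition 3.5. It follows that
$$V(X_{1:28})\,c_j(u)=0\quad\text{a.s.}$$

Hence $V(X_{1:28})\,E_nc_j(u)=0$ a.s. for $n\ge28$. Now $c_j(u)$ is the conditional expectation, given $\tilde F$ and $X_{1:n}$, of a polynomial of degree $j$ in $u\cdot X_{n+1},\dots,u\cdot X_{n+j}$. Integrating out these variables one at a time with Proposition 3.1 shows that $E_nc_j(u)$ is a polynomial in $X_{1:n}$. By Lemma A1.3 a), its product with $V$ is the zero polynomial, so $E_nc_j(u)=0$. Letting $n\to\infty$ gives $c_j(u)=0$ a.s.

Since $c_j$ is a polynomial in $u$, it a.s. vanishes identically. By Proposition 3.4, the same is true for all small tilts of the relevant kind. Let $y$ be any projection.

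Under (A4), the third derivative of $t\mapsto\log\int e^{ty}d\tilde F$ vanishes near $0$. So $y$ is Gaussian under $\tilde F$.

Under (A5), the function $M(t)=\frac d{dt}\log\int e^{ty^2}d\tilde F$ satisfies $M'=3M^2-M^2=2M^2$ near $0$. Hence
$$\int e^{ty^2}d\tilde F=(1-2M(0)t)^{-1/2}.$$
Being symmetric, $y$ is again Gaussian.

Thus $\tilde F$ is a.s. Gaussian, and Proposition 3.6 completes the proof. $\square$

*Proof of Corollary 2.5.* i) In cases ii) and iii) of the theorem, $P_1$ has an atom at $X_1$.

ii) The hypothesis implies projection sufficiency, and it implies that $P_1(H\mid X_1)$ is a function of $\mathbf 1_H(X_1)$.

In case iii), put $y=u\cdot(X_1-c)$ with $u\neq0$. By regularity and symmetry, there is $t>0$ such that $\{|y|\le t\}$ and $\{y<-t\}$ both have positive probability. Take $H=\{x:u\cdot(x-c)>t\}$. Both events imply $X_1\notin H$, but they give different values of $P_1(H\mid X_1)$.

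In case iv), with dependent observations, $P_1(H\mid X_1)$ is, for some $H$, a.s. equal to a non-constant continuous function of $X_1$. Since $X_1$ has full support, it cannot be a.s. two-valued.

Only case ii) remains. $\square$
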